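# A Short Proof of the Convergence Guarantees for Estimating Clustering Coefficients via Random Walk

Claude

*Autonomous unpublished manuscript*

This work gives a short, self-contained proof of the guarantees of Katzir and Hardiman for random walk estimators of (1) the network average and (2) the global clustering coefficient. Consider a connected graph that contains a triangle and has total variation mixing time $\tau$, and let $0<\epsilon,\delta\le1$. A walk of $O(K\tau\epsilon^{-2}\log(8/\delta))$ nodes gives relative error at most $\epsilon$ with probability at least $1-\delta$, where $K$ is the graph-dependent factor in their bounds. The walk may start at any node.

Earlier analyses rest on a Chernoff bound for Markov chains that is proved by spectral methods. The present proof applies Markov's inequality to one explicit product. The expectation of the product telescopes, and its logarithm is bounded by the mean value theorem.

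Categories and Subject Descriptors: F.2.2 [**Theory of Computing**]: Analysis of Algorithms and Problem Complexity

Additional Key Words and Phrases: Clustering coefficient, random walk, mixing time, Chernoff bound

## 1. INTRODUCTION

An outside observer of an online social network can usually do little more than ask for the friends of a given user. This is enough to run a random walk. Katzir and Hardiman [2015] showed that such a walk can estimate both the network average and the global clustering coefficient. Their main theoretical result, Lemmas 4.2 and 4.4 of their article, bounds the walk length needed for a prescribed relative error. (They also propose a network size estimator, for which they state no convergence theorem.)

Each clustering estimator is a ratio of two averages along the walk. After scaling, the summands lie in $[0,1]$, but their mean $\mu$ may be very small. The difficulty is to obtain a walk length proportional to $\tau/\mu$, since an additive tail bound gives only $\tau/\mu^2$. The original proof leaves this difficulty to a theorem of Chung et al. [2012].

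The contribution of this work is a direct proof, which quotes no concentration inequality beyond Markov's. For independent $Y_k\in[0,1]$ with mean $\mu$ and a constant $L$ of large absolute value, the product
$$\prod_k \frac{L+Y_k-\mu}{L}$$
has expectation 1, and this implies a Chernoff bound. For a random walk, we replace $L$ in the $k$th factor by $L+R_k$, where $R_k$ is the expected future deviation of the sum given the walk so far. The expectation of the product can still be computed exactly. Since $R_k=O(\tau)$, taking $|L|$ of order $\tau/\epsilon$ changes the weight of each summand only by a small relative amount, which a relative-error bound can absorb.

The argument treats (a) both tails at once, (b) summands that depend on three consecutive nodes, and (c) any starting node. It gives both guarantees with explicit constants and without their factor $\lceil\log1/\epsilon\rceil$.

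The original statements are read with two conventions. First, mixing is measured in total variation, as in the theorem that their proof invokes. Second, $\log(1/\delta)$ inside $O(\cdot)$ means $\max\{1,\log(1/\delta)\}$. Appendix B shows that the statements are false if either convention is replaced by the literal reading.

Section 2 reviews earlier proofs, Section 3 fixes notation, Section 4 derives the two guarantees, and Section 5 concludes. The product argument is in Appendix A, where it takes the place of the quoted theorem.

## 2. BACKGROUND AND PRIOR WORK

The network average estimator goes back to Ribeiro and Towsley [2010]. Katzir and Hardiman [2015] introduced the global estimator and analyzed both. The estimators, their expectations, and the passage from two averages to their ratio in Section 4 all follow that article. Only the concentration argument is replaced here.

For concentration, Katzir and Hardiman build a Markov chain on triples of nodes, compare its mixing time with that of the walk, and invoke Theorem 3.1 of Chung et al. [2012]. Chen et al. [2016] use the same theorem for general graphlets. Its proof has four stages:

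1. The walk is split into $\tau$ interleaved subwalks, which are recombined by Jensen's inequality.
2. The mixing time is converted to a spectral bound by time reversal.
3. Four norm estimates are proved for a diagonal operator.
4. A recursion for two orthogonal components is solved, following Healy [2008], with a separate calculation for the lower tail.

In contrast, the proof below needs neither the chain on triples nor any of these stages. For functions of one node and a stationary start, Theorem A.1 below is a case of the theorem of Chung et al., up to constants. A careful use of their theorem also removes the factor $\lceil\log 1/\epsilon\rceil$.

Other bounds for Markov chains use perturbation theory of operators [Gillman 1998; Lezaud 1998; Jiang et al. 2018] or estimates of product moments [Saks et al. 2026]. The short proofs of Glynn and Ormoneit [2002] and Kachaiev [2026] establish Hoeffding inequalities, which here give $\mu^2$ in the exponent where $\mu$ is needed. The elementary recursion of Huang and Li [2024] gives $\mu^{3/2}$ when the variance is of order $\mu$. Zhu [2026] recovers the right dependence under their hypothesis, using perturbed resolvents and a positivity argument. The last three works concern functions of one state under an $L^2$ gap assumption, so further reductions are needed to apply them here.

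The ingredients of the present proof are classical. The correction $R_k$ is the one in the martingale approximation of Gordin [1969]. It is a finite-horizon form of the solution to the Poisson equation used by Glynn and Ormoneit [2002]. The product is a time-dependent form of the martingale of Donsker and Varadhan [1975], which Cerf [2022] also used for nonasymptotic bounds. Adding a small correction to a test function is a standard device [Kushner 1984]. What we have not seen elsewhere is their combination with inequality (6) below, in which nonnegativity of the summands takes the place of a variance estimate.

## 3. PRELIMINARIES AND NOTATIONS

Throughout, $G$ is a simple, connected, undirected graph on the nodes $[n]=\{1,\dots,n\}$, and it contains a triangle. (Without a triangle, both coefficients vanish and the original bounds are vacuous.) Table I lists the notation.

**Table I. Summary of Notations**

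| Symbol | Meaning |
|---|---|
| $A$, $A_i$ | adjacency matrix; set of neighbors of node $i$ |
| $d_i$, $d_{\max}$, $D$ | degree of node $i$; largest degree; $\sum_i d_i$ |
| $l_i$ | number of edges with both ends in $A_i$ |
| $P$ | transition matrix, $P_{i,j}=A_{i,j}/d_i$ |
| $\pi=(p_1,\dots,p_n)$ | stationary distribution, $p_i=d_i/D$ |
| $x_1,x_2,\dots$ | the walk, of which the estimators see the first $r$ nodes |

The distribution of $x_1$ is arbitrary, except that $\mathrm E_\pi$ denotes expectation when $x_1$ is drawn from $\pi$.

*Definition 3.1.* Let $c_i=2l_i/(d_i(d_i-1))$ if $d_i\ge2$, and $c_i=0$ otherwise. The network average and global clustering coefficients are
$$\mathfrak c_l=\frac1n\sum_i c_i,\qquad \mathfrak c_g=\frac{\sum_i 2l_i}{\sum_i d_i(d_i-1)}.$$
Both lie in $(0,1]$.

*Definition 3.2.* The mixing time $\tau$ is the least $t\ge1$ such that $\frac12\sum_j|(P^t)_{i,j}-p_j|\le\frac18$ for every $i$. It is finite because $G$ is connected and not bipartite.

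We need one standard consequence of this definition [Levin et al. 2008]. If $h:[n]\to[0,1]$ has mean $\mu=\sum_i p_ih(i)$, then
$$\sum_{t\ge0}\|P^th-\mu\|_\infty\le\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}=\frac{4\tau}3. \tag{1}$$
Indeed, multiplication by $P$ preserves the mean and does not increase $\|\cdot\|_\infty$. Every $u$ of mean zero also satisfies
$$|(P^\tau u)(i)|=\Big|\sum_j\big((P^\tau)_{i,j}-p_j\big)u(j)\Big|\le\tfrac14\|u\|_\infty.$$
Iterating from $u=h-\mu$ gives (1).

## 4. CLUSTERING COEFFICIENT ESTIMATION

Both estimators record whether three consecutive nodes of the walk close a triangle. Let $\phi_k=A_{x_{k-1},x_{k+1}}$. In a stationary walk, $(x_{k-1},x_k,x_{k+1})$ equals a given triple $(a,i,b)$ with $a,b\in A_i$ with probability $1/(Dd_i)$. For each $i$, exactly $2l_i$ of these triples have $A_{a,b}=1$. Hence, for any weight function $f$,
$$\mathrm E_\pi[\phi_kf(x_k)]=\frac1D\sum_i\frac{2l_i}{d_i}f(i). \tag{2}$$

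The other shared tool is Theorem A.1. Let $g:[n]^3\to[0,1]$ have stationary mean $\mu=\mathrm E_\pi[g(x_1,x_2,x_3)]$. The theorem says that, for $N\ge1$ and $0<\epsilon\le1$,
$$\Pr\left[\Big|\frac1N\sum_{k=1}^Ng(x_k,x_{k+1},x_{k+2})-\mu\Big|\ge\epsilon\mu\right]\le4\exp\left(-\frac{\epsilon^2\mu N}{48\tau}\right). \tag{3}$$
The function $g$ may ignore some of its arguments.

### 4.1. Network Average Clustering Coefficient

Take $f(i)=1/(d_i-1)$ if $d_i\ge2$, and $f(i)=0$ otherwise. Set
$$\Phi_l=\frac1{r-2}\sum_{k=2}^{r-1}\phi_kf(x_k),\qquad \Psi_l=\frac1r\sum_{k=1}^r\frac1{d_{x_k}}.$$
By (2), $\mathrm E_\pi[\Phi_l]=n\mathfrak c_l/D$. Also, $\mathrm E_\pi[\Psi_l]=\sum_i p_i/d_i=n/D$.

*Definition 4.1.* The network average estimator is $\widehat{\mathfrak c}_l\triangleq\Phi_l/\Psi_l$.

**LEMMA 4.2.** *Let $G$ and $\tau$ be as in Section 3, and let $0<\epsilon,\delta\le1$. For any starting distribution,*
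$$\Pr[(1-\epsilon)\mathfrak c_l\le\widehat{\mathfrak c}_l\le(1+\epsilon)\mathfrak c_l]\ge1-\delta$$
*provided that*
$$r\ge2+\frac{432\,K_l\,\tau}{\epsilon^2}\ln\frac8\delta,\qquad\text{where } K_l=\frac D{n\mathfrak c_l}.$$

PROOF. Both $\Phi_l$ and $\Psi_l$ are averages of the kind in (3), with $N\ge r-2$ and $\mu\ge1/K_l$. Apply (3) with $\epsilon/3$ in place of $\epsilon$. Each average differs from its stationary mean by a relative error of $\epsilon/3$ or more with probability at most $\delta/2$. The ratio of the two means is $\mathfrak c_l$. Thus, with probability at least $1-\delta$,
$$1-\epsilon\le\frac{1-\epsilon/3}{1+\epsilon/3}\le\frac{\widehat{\mathfrak c}_l}{\mathfrak c_l}\le\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon.\qquad\square$$

### 4.2. Global Clustering Coefficient

Now take $f(i)=d_i$, and set
$$\Phi_g=\frac1{r-2}\sum_{k=2}^{r-1}\phi_kd_{x_k},\qquad \Psi_g=\frac1r\sum_{k=1}^r(d_{x_k}-1).$$
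Here $\mathrm E_\pi[\Psi_g]=\frac1D\sum_id_i(d_i-1)$, and (2) gives $\mathrm E_\pi[\Phi_g]=\frac1D\sum_i2l_i=\mathfrak c_g\,\mathrm E_\pi[\Psi_g]$.

*Definition 4.3.* The global estimator is $\widehat{\mathfrak c}_g\triangleq\Phi_g/\Psi_g$.

**LEMMA 4.4.** *Let $G$ and $\tau$ be as in Section 3, and let $0<\epsilon,\delta\le1$. For any starting distribution,*
$$\Pr[(1-\epsilon)\mathfrak c_g\le\widehat{\mathfrak c}_g\le(1+\epsilon)\mathfrak c_g]\ge1-\delta$$
*provided that*
$$r\ge2+\frac{432\,K_g\,\tau}{\epsilon^2}\ln\frac8\delta,\qquad\text{where } K_g=\frac{Dd_{\max}}{\mathfrak c_g\sum_id_i(d_i-1)}.$$

PROOF. Both $\Phi_g/d_{\max}$ and $\Psi_g/d_{\max}$ are averages of the kind in (3), with $N\ge r-2$ and $\mu\ge1/K_g$. Their ratio is $\widehat{\mathfrak c}_g$, and the ratio of their stationary means is $\mathfrak c_g$. The proof of Lemma 4.2 now applies unchanged. $\square$

Katzir and Hardiman state these guarantees for $\epsilon\le1/8$ and a stationary start, with threshold
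$$O\left(K\log\Big(\frac1\delta\Big)\frac{\lceil\log1/\epsilon\rceil}{\epsilon^2}\,\tau\right),\qquad K=K_l\text{ or }K_g.$$
Since $K_l,K_g\ge1$, Lemmas 4.2 and 4.4 imply their statements, read as in Section 1.

### 4.3. Conditional Monte Carlo Estimation

Katzir and Hardiman also propose the numerator
$$\widetilde\Phi=\frac1{r-1}\sum_{k=2}^r\widetilde\phi_kf(x_k),\qquad \widetilde\phi_k=\mathrm E[\phi_k\mid x_{k-1},x_k]=\frac{|A_{x_{k-1}}\cap A_{x_k}|}{d_{x_k}},$$
with either choice of $f$. Its summands depend on two consecutive nodes, and they have the same bounds and stationary mean as before. Both lemmas therefore hold for these estimators, with the same proofs. The same is true if each summand is symmetrized in $x_{k-1}$ and $x_k$, because the stationary distribution of this pair is symmetric.

## 5. CONCLUSIONS

The guarantees for both clustering coefficients follow from (1) a geometric series, (2) a telescoping expectation, and (3) the mean value theorem, together with Markov's inequality. Mixing is used only once, to bound the expected future deviation of a sum.

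## APPENDIX

## A. CONCENTRATION OF $\Phi$ AND $\Psi$

**THEOREM A.1.** *Let $G$ and $\tau$ be as in Section 3, and let $g:[n]^3\to[0,1]$. Put $Y_k=g(x_k,x_{k+1},x_{k+2})$, $S=\sum_{k=1}^NY_k$, and $\mu=\mathrm E_\pi[Y_1]$. For any starting distribution and any $0<\epsilon\le1$,*
$$\Pr[\,|S-\mu N|\ge\epsilon\mu N\,]\le4\exp\left(-\frac{\epsilon^2\mu N}{48\tau}\right).$$

PROOF. Write $\mathrm E_k$ for expectation given $x_1,\dots,x_{k+2}$. For $0\le k\le N$, define
$$R_k=\sum_{j=k+1}^N\mathrm E_k[Y_j-\mu].$$
Then $R_N=0$ and $\mathrm E_{k-1}[R_k+Y_k-\mu]=R_{k-1}$.

Let $h(i)$ be the expectation of $Y_1$ for a walk started at $i$. The Markov property gives $\mathrm E_k[Y_j]=(P^{j-k-2}h)(x_{k+2})$ for $j\ge k+2$. We bound these terms by (1), and the terms with $j=k,k+1$ by $|Y_j-\mu|\le1$. This yields
$$|R_k|,\ \ |R_k+Y_k-\mu|\ \le\ 2+\frac{4\tau}3\ \le\ H\triangleq4\tau. \tag{4}$$

*The product.* Let $\gamma=\epsilon$ for the upper tail and $\gamma=-\epsilon$ for the lower tail. Put $L=6H/\gamma$ and
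$$W_k=\prod_{j=1}^k\frac{L+R_j+Y_j-\mu}{L+R_j},\qquad W_0=1.$$
By (4), all numerators and denominators lie in the interval $I=[L-H,L+H]$. Every point of $I$ has the sign of $\gamma$, so every factor is positive.

*Its expectation.* Since $W_{k-1}$ is determined by $x_1,\dots,x_{k+1}$,
$$\mathrm E_{k-1}[(L+R_k)W_k]=\mathrm E_{k-1}[L+R_k+Y_k-\mu]\,W_{k-1}=(L+R_{k-1})W_{k-1}.$$
Thus $\mathrm E[(L+R_k)W_k]$ does not depend on $k$. Comparing $k=N$ with $k=0$ gives
$$\mathrm E[W_N]=1+\frac{\mathrm E[R_0]}L\le2. \tag{5}$$

*Its logarithm.* By the mean value theorem for $\ln|t|$ on $I$, the logarithm of the $k$th factor is $(Y_k-\mu)/\xi_k$ for some $\xi_k\in I$. The function $1/t$ decreases on $I$, and $Y_k$ and $\mu$ are nonnegative. Hence, for either sign of $\gamma$,
$$\ln W_N=\sum_{k=1}^N\left(\frac{Y_k}{\xi_k}-\frac\mu{\xi_k}\right)\ge\frac S{L+H}-\frac{\mu N}{L-H}. \tag{6}$$

*The tails.* On the tail event under consideration, $S-(1+\gamma)\mu N$ is zero or has the sign of $\gamma$, which is also the sign of $L+H$. On that event, (6) gives
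$$\ln W_N\ge\mu N\left(\frac{1+\gamma}{L+H}-\frac1{L-H}\right)=\mu N\,\frac{(4-\gamma)H}{L^2-H^2}\ge\mu N\,\frac{3H}{L^2}=\frac{\epsilon^2\mu N}{48\tau}.$$
By (5) and Markov's inequality, each tail has probability at most $2\exp(-\epsilon^2\mu N/(48\tau))$. $\square$

## B. NECESSITY OF THE TWO CONVENTIONS

This appendix is not used in the proofs above.

*The mixing time.* Definition 3.6 of Katzir and Hardiman [2015] measures the distance from $\pi$ by the largest difference in a single coordinate. The theorem of Chung et al. [2012] uses total variation. With the coordinatewise definition, both guarantees fail, as the following example shows.

For large even $n$, join each $i\in\mathbb Z_n$ to $i\pm1,i\pm3,i\pm5,i\pm7$. This graph is bipartite. Now add the edges $\{i,i+2\}$ for $0\le i<n/2$. All degrees lie between 8 and 10, and $D=9n$. At least half the nodes lie in a triangle, so $\mathfrak c_l,\mathfrak c_g\ge1/90$. Thus $K_l$ and $K_g$ are bounded independently of $n$.

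All entries of $P$ and $\pi$ lie in $[0,1/8]$, so the coordinatewise distance is at most $1/8$ after one transition. For $\epsilon=1/8$ and $\delta=1/4$, a single walk length $r$ would therefore have to suffice for all $n$.

However, a stationary walk starts at cyclic distance more than $7r$ from every added edge with probability tending to $4/9$ as $n\to\infty$. In that case it sees no triangle and both estimates are zero. Since $4/9>\delta$, the guarantees fail.

*The failure probability.* Taken literally, a threshold proportional to $\log(1/\delta)$ tends to zero as $\delta\to1$, so it admits $r=3$ for some $\delta<1$. On the complete graph with four nodes, both coefficients equal 1. With $r=3$, both estimates equal $3\phi_2/2\in\{0,3/2\}$. For $\epsilon\le1/8$, the success probability is then $0<1-\delta$.

## REFERENCES

Raphaël Cerf. 2022. A martingale minimax exponential inequality for Markov chains. arXiv:2211.04856.

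Xiaowei Chen, Yongkun Li, Pinghui Wang, and John C. S. Lui. 2016. A general framework for estimating graphlet statistics via random walk. arXiv:1603.07504.

Kai-Min Chung, Henry Lam, Zhenming Liu, and Michael Mitzenmacher. 2012. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. In *STACS*. 124–135. Full version: arXiv:1201.0559.

Monroe D. Donsker and S. R. S. Varadhan. 1975. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1–47.

David Gillman. 1998. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.* 27, 4, 1203–1220.

Peter W. Glynn and Dirk Ormoneit. 2002. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56, 2, 143–146.

Mikhail I. Gordin. 1969. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 739–741.

Alexander D. Healy. 2008. Randomness-efficient sampling within NC¹. *Comput. Complexity* 17, 1, 3–37.

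De Huang and Xiangyuan Li. 2024. Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930.

Bai Jiang, Qiang Sun, and Jianqing Fan. 2018. Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

Oleksii Kachaiev. 2026. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

Liran Katzir and Stephen J. Hardiman. 2015. Estimating clustering coefficients and size of social networks via random walk. *ACM Trans. Web* 9, 4, Article 19.

Harold J. Kushner. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

David A. Levin, Yuval Peres, and Elizabeth L. Wilmer. 2008. *Markov Chains and Mixing Times*. American Mathematical Society.

Pascal Lezaud. 1998. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 3, 849–867.

Bruno F. Ribeiro and Donald F. Towsley. 2010. Estimating and sampling graphs with multidimensional random walks. In *Internet Measurement Conference*. 390–403.

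Michael Saks, Aravind Srinivasan, and Renata Valieva. 2026. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

Jie-Xiang Zhu. 2026. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
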